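# Can latent factors be tested when they are too weak to be detected?

Claude

*Autonomous unpublished manuscript*

## Abstract

This article determines how weak the latent factors of an $N\times T$ panel can be if one still wants to know whether they span an observed series, and how much of its variance they explain. Existing procedures need a diverging signal-to-noise ratio (SNR) $\theta$. Below the Baik–Ben Arous–Péché (BBP) threshold $\theta_c=(N/T)^{1/4}$, the panel alone cannot reliably reveal that any factor is present. We show that inference is possible far below this threshold. With $N\gtrsim T$, at most $r$ factors and an unknown sparse noise covariance, consistent estimation and testing are possible if and only if
$$\theta\gg\theta_c\,T^{-1/(8\bar r)}/\bar r,\qquad \bar r=\min(r,\lceil\log T\rceil).$$
When $N\asymp T$ and $r$ is fixed, the SNR may therefore vanish polynomially fast. We also find the minimax rates, up to logarithmic factors. The rate is $T^{-1/2}(1+\theta_c/\theta)^{4r}$ for fixed $r$, and $T^{-\frac2\pi\arctan(\theta/\theta_c)}$ for many factors and $\theta\le\theta_c$. Unrestricted cross-sectional dependence adds a term $\theta^{-2}$, which is unavoidable. The results allow sub-Gaussian data and any mixture of strong and weak factors.

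## 1 Introduction

A basic use of the factor model in economics and finance is to evaluate an observed series. One asks whether a proposed factor is a linear combination of the latent factors, and how much of a given series is systematic risk. Bai and Ng (2006) treated these questions for pervasive factors, by estimating the factors with principal component analysis (PCA) and regressing the series on the estimates.

Factors are often weaker than pervasive. Bai and Ng (2023) and Choi and Yuan (2024) established inference when the SNR grows as a power of $N$. Fan, Yan and Zheng (2024) lowered the requirement to a power of $\log N$ when $N\asymp T$, and derived a factor specification test and confidence intervals for systematic risk. Methods that need consistent factor estimates cannot go much further. PCA is inconsistent at bounded SNR (Onatski, 2012). Below $\theta_c$ the leading sample eigenvalue does not separate from the noise (Baik, Ben Arous and Péché, 2005), and no test based on the panel detects the factor consistently (Onatski, Moreira and Hallin, 2013).

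This paper shows that the two questions can be answered without estimating the factors, and finds the SNR that they require.

A Gaussian example shows why this is possible. Suppose that there is one factor and white noise, and that the factor explains a share $\psi$ of the variance of the observed series. Regress every unit on the series, and use the vector of slopes, scaled to unit length, as a portfolio. The slopes are independent of the residuals, so the residual sum of squares of this portfolio is exactly $\chi^2_{T-1}$ when $\psi=1$. For a weak factor with $0<\psi<1$, it is inflated by a relative amount of about $\psi(1-\psi)(\theta/\theta_c)^4$. This exceeds the sampling error $T^{-1/2}$ once $\theta\gg\theta_cT^{-1/8}$.

With several factors, those unrelated to the series remain in the residuals, and they cannot be removed because they cannot be estimated. We instead estimate a transform of the distribution of the variance of the series across factor strengths. The transform is estimable at rate $T^{-1/2}$ on a circle in the complex plane whose radius is just above the BBP threshold, and the target is its value at the center. The matching lower bounds rest on a Gaussian approximation to the conditional law of the series given a panel of undetectable factors.

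Section 2 states the model and Section 3 the main results. Section 4 compares them with previous work, and Section 5 gives tests and confidence intervals. Sections 6 and 7 discuss related work and limitations. The proofs are in the appendices.

## 2 Model, assumptions, and notation

### 2.1 Model setup

We observe a panel $X=(x_1,\dots,x_T)\in\mathbb R^{N\times T}$ and a series $v\in\mathbb R^T$ with
$$x_t=Bf_t+\varepsilon_t,\qquad v_t=w^\top f_t+\varepsilon_{0,t}.$$
Here $f_t\in\mathbb R^k$ is latent and $k$ is unknown. The target is the systematic variance
$$\psi:=\operatorname{Var}(w^\top f_t)=\|w\|^2 .$$
The latent factors span the series exactly when $\psi=\operatorname{Var}(v_t)$.

### 2.2 Basic assumptions

Fix constants $K_0\ge2$ and $c_0\in(0,1]$.

**Assumption 1.** The noise is $\varepsilon_t=AZ_t$, with $A\in\mathbb R^{N\times N}$ and $\Sigma_\varepsilon:=AA^\top$. The vectors $(f_t,Z_t,\varepsilon_{0,t})$ are centered and i.i.d. over $t$. We have $\operatorname{Cov}(f_t)=I_k$, $\mathbb Ef_t\varepsilon_{0,t}=0$ and $\|w\|\le1$, and $(f_t,\varepsilon_{0,t})$ has sub-Gaussian norm at most $K_0$. The vector $Z_t$ is independent of $(f_t,\varepsilon_{0,t})$. Its coordinates are independent, with unit variance and sub-Gaussian norm at most $K_0$.

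**Assumption 2.** We have $\gamma:=N/T\ge c_0$ and $1\le k\le r\le\sqrt T$.

For $\theta>0$ and $\delta\in[0,1]$, let $\mathcal P(r,\theta,\delta)$ be the class of such models with
$$B^\top B\succeq\theta^2I_k,\qquad (1-\delta)I\preceq\Sigma_\varepsilon\preceq I .$$
There is no upper bound on $B$ and no eigengap condition. The case $\delta=0$ is that of a known noise covariance, after whitening. The case $\delta=1$ allows arbitrary cross-sectional dependence, and $\theta$ is then the SNR of Fan, Yan and Zheng with the noise level normalized to one. The minimax risk is
$$\mathcal R(r,\theta,\delta):=\inf_{\hat\psi}\ \sup_{\mathcal P(r,\theta,\delta)}\mathbb E|\hat\psi-\psi| .$$

For an unknown sparse covariance, fix $a_0\ge3$ and put $\ell:=\log^{a_0}T$.

**Assumption 3.** We have $N\le T^{a_0}$. The matrix $\Sigma_\varepsilon$ has eigenvalues in $[c_0,1/c_0]$ and at most $\ell$ nonzero entries per row. The projection onto the column space of $B$ has diagonal entries at most $\ell/N$.

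Let $\mathcal S(r,\theta)$ be the class of models satisfying Assumptions 1–3 and $B^\top\Sigma_\varepsilon^{-1}B\succeq\theta^2I_k$. The last condition holds whenever $\sigma_{\min}(B)/\|\Sigma_\varepsilon\|^{1/2}\ge\theta$.

### 2.3 Notation

The symbols $c,C$ denote positive constants that depend only on $K_0,c_0,a_0$, and $T$ is assumed large. We write $a\gg b$ if $b/a\to0$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_{\rm F}$. The mass of a measure $\nu$ is $|\nu|$, the unit point mass at $\lambda$ is $[\lambda]$, and $\mathsf T_n$ is the Chebyshev polynomial of degree $n$. Finally,
$$\theta_c:=\gamma^{1/4},\qquad \lambda_*:=\theta^2/\theta_c^2,\qquad \delta_*:=\delta/\theta_c^2,\qquad \omega_0:=(1-\delta)/\theta_c^2 .$$

## 3 Main results

### 3.1 The procedure

Put $\tilde B=\gamma^{-1/4}B$ and $M=\gamma^{-1/2}\operatorname{Cov}(x_t)-\omega_0I$, and let $(\lambda_i,q_i)$ be the eigenpairs of $M$. Define
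$$\nu^\star:=\sum_{\lambda_i>0}\frac{(q_i^\top\tilde Bw)^2}{\lambda_i}\,[\lambda_i],\qquad h_\nu(\zeta):=\int\frac{\lambda}{\lambda-\zeta}\,d\nu(\lambda).$$
When $\delta=0$, the measure $\nu^\star$ places the variance that each factor contributes to $v_t$ at the strength of that factor. Strength is measured in units of the BBP threshold, and $h_{\nu^\star}(0)=|\nu^\star|=\psi$.

Let $\mathcal M$ be the set of measures of mass at most one that are a sum of two parts. The first part has at most $r$ support points, all in $[\lambda_*,\infty)$. The second is carried by $(0,\delta_*]$ and has mass at most $4\delta/\theta^2$. Lemma 3 shows that $\nu^\star\in\mathcal M$.

**Algorithm 1.** The inputs are $X,v,r,\theta,\delta$ and a margin $\eta\in(0,1]$.

1. Set $G=X^\top X/\sqrt{NT}$, $\hat m(z)=T^{-1}\operatorname{tr}(G-z)^{-1}$ and $R=1+\eta+\delta_*$.
2. For $\zeta=Re^{i\phi}$ with $0<\phi<\pi$, put $\omega=\omega_0+\zeta$. Let $\hat z$ be a solution of $\hat m(z)=-1/\omega$ with the largest imaginary part. Let $\hat h(\zeta)$ be the projection of
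$$T^{-1}\|v\|^2+\omega\,T^{-1}v^\top(G-\hat z)^{-1}v$$
onto the disc of radius $1/\sin\phi$ about zero.
3. Choose $\hat\nu\in\mathcal M$ to minimize $\mathsf d(\hat h,h_\nu)$ to within $1/T$, where
$$\mathsf d(h,h'):=\frac1\pi\int_0^\pi\big|(h-h')(Re^{i\phi})\big|\exp\Big(-\frac1{2\sqrt{\sin\phi}}\Big)d\phi .$$
Output $\hat\psi=|\hat\nu|$.

Step 2 is a ridge regression of the series on the panel with a complex penalty. It is accurate whatever the factor strengths.

**Proposition 1.** Uniformly over $\mathcal P(r,\theta,\delta)$,
$$\mathbb E\,\mathsf d(\hat h,h_{\nu^\star})\le\tau_\eta:=C\eta^{-C}T^{-1/2}.$$

### 3.2 The threshold and the minimax rates

In the first theorem, $N,r,\theta,\delta$ may all vary with $T$.

**Theorem 1 (Threshold).** Let $\bar r=\min(r,\lceil\log T\rceil)$. Then $\mathcal R(r,\theta,\delta)\to0$ if and only if
$$\theta\gg\sqrt\delta+\theta_c\,\frac{T^{-1/(8\bar r)}}{\bar r}.\tag{3.1}$$
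Under (3.1), Algorithm 1 with $\eta=1$ is uniformly consistent.

The first term is an identification requirement. The second is the statistical threshold. It is of order $\theta_cT^{-1/8}$ for one factor and of order $\theta_c/\log T$ for $r\ge\log T$, so it is always $o(\theta_c)$.

**Theorem 2 (A bounded number of factors).** For fixed $r$, with constants that also depend on $r$,
$$\mathcal R(r,\theta,\delta)\asymp\min\Big\{1,\ \frac1{\sqrt T}\Big(1+\frac{\theta_c}{\theta}\Big)^{4r}+\frac{\delta}{\theta^2}\Big\}.$$
Algorithm 1 with $\eta=1$ attains this rate.

When $N\asymp T$ and $\delta=0$, the rate is thus $T^{-1/2}$ at every fixed positive SNR. The BBP threshold matters for the exponent only when there are many factors.

**Theorem 3 (Many factors).** Let $r\ge10\log^2T$ and
$$\kappa:=\frac2\pi\arctan\min(\theta/\theta_c,1).$$
Then
$$c\Big\{\frac{T^{-\kappa}}{\log^7T}+\min\Big(1,\frac\delta{\theta^2}\Big)\Big\}\le\mathcal R(r,\theta,\delta)\le C\Big\{T^{-\kappa}\log^CT+\frac\delta{\theta^2}\Big\}.$$
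Algorithm 1 with $\eta=1/\log T$ attains the upper bound.

The exponent increases continuously with the SNR and reaches $1/2$ exactly at $\theta_c$. At half the threshold it is about $0.295$.

### 3.3 Unknown sparse noise covariance

**Theorem 4.** The minimax risk over $\mathcal S(r,\theta)$ tends to zero if and only if
$$\theta\gg\theta_c\,T^{-1/(8\bar r)}/\bar r.\tag{3.2}$$
It obeys the bounds of Theorems 2 and 3 with $\delta=0$, once the upper bounds are multiplied by $\log^CT$.

The procedure estimates $\Sigma_\varepsilon$ from $\lceil T/\log T\rceil$ periods, whitens the remaining data and runs Algorithm 1. Appendix D gives the details.

## 4 Comparison with previous work

The table lists SNR conditions for the factor specification test when $N\asymp T$ and the noise covariance is sparse and well conditioned.

| Work | Condition | Proved necessary |
|---|---|---|
| Bai and Ng (2006) | $\theta\asymp\sqrt N$ | no |
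| Fan, Yan and Zheng (2024), window of length $m$ | $\theta\gg\sqrt m\,\log^4N$ | no |
| Theorem 4, fixed $r$ | $\theta\gg N^{-1/(8r)}$ | yes |
| Theorem 4, $r\ge\log N$ | $\theta\gg1/\log N$ | yes |

- Fan, Yan and Zheng (2024) is the starting point of this paper. Their interval for systematic risk requires $\theta\gg\log^2N$ and a unit whose systematic variance is small relative to its noise. Their procedures have asymptotically exact level, and their test can examine a short window. Ours are conservative and concern the whole sample.
- Fan, Ke and Liao (2021) and Fan and Liao (2022) use covariates or diversified weights to improve on PCA, and also give specification tests. Their analyses proceed through consistent estimates of the factors. Fortin, Gagliardini and Scaillet (2023) test spanning with $T$ fixed.
- Bykhovskaya, Gorin and Sodin (2025) give confidence intervals for factor strength that are valid across the BBP transition. Zhu (2019) shows that an entry of the common component cannot be estimated consistently when the factor is too weak. These targets differ from $\psi$, for which consistency survives below the transition.

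## 5 Applications in econometrics

### 5.1 The factor specification test

Consider $H_0:\operatorname{Var}(\varepsilon_{0,t})=0$ against $H_1:\operatorname{Var}(\varepsilon_{0,t})\ge\Delta$. Reject when $T^{-1}\|v\|^2-\hat\psi>\Delta/2$.

**Corollary 1.** Under (3.1), both error probabilities tend to zero uniformly over $\mathcal P(r,\theta,\delta)$ for every fixed $\Delta>0$. If (3.1) fails, then for some $\Delta>0$ and along a subsequence, the two worst-case error probabilities of every test sum to at least $1/2$. The same holds for $\mathcal S(r,\theta)$ with (3.2).

The null hypothesis includes series that are spanned by factors which PCA misses.

### 5.2 Confidence intervals for systematic risk

Let $\mathrm{CI}_\tau$ be the smallest interval containing $[\,|\nu|,\ |\nu|+2\delta/\theta^2\,]$ for every $\nu\in\mathcal M$ with $\mathsf d(\hat h,h_\nu)\le\tau$, intersected with $[0,1]$.

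**Corollary 2.** Fix $\alpha\in(0,1)$ and take $\tau=\tau_\eta/\alpha$. Then $\mathrm{CI}_\tau$ covers $\psi$ with probability at least $1-\alpha$, uniformly over $\mathcal P(r,\theta,\delta)$. With $\eta$ chosen as in each theorem, its length tends to zero under (3.1) and is at most a constant times the upper bounds in Theorems 2 and 3.

The choice $\eta=1$, $\tau=T^{-1/2}\log T$ gives coverage tending to one without knowledge of any constants.

For the systematic risk $\|b_i\|^2$ of a unit with loading $b_i$, take $v_t=x_{i,t}$ and form the panel from units whose noise is independent of $\varepsilon_{i,t}$. Taking $v_t=(x_{i,t}-x_{j,t})/2$ gives an interval for $\|b_i-b_j\|^2/4$ in the same way.

## 6 Other related works

Step 2 of Algorithm 1 inverts the Marchenko–Pastur equation, an idea used by Mestre (2008) and developed by Deitmar (2025). Lemma 2 is a deterministic equivalent of the kind studied by Knowles and Yin (2017). We prove the version we need, which allows unbounded spikes and unbounded $N/T$ without logarithmic loss. Our target lies outside the domain that this inversion reaches.

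The closest statistical precedent is Kong and Valiant (2018), who use polynomial approximation to estimate the explained variance of a regression that cannot be fitted. With one factor and white noise, their target equals $\psi\theta^2/(1+\theta^2)$, which vanishes with the SNR.

Chebyshev polynomials and moment matching are used here as in Wu and Yang (2019, 2020). For the cost of analytic continuation see Trefethen (2020), and for its role in minimax theory see Polyanskiy and Wu (2019). Lemma 7 uses the second-moment method for spiked models (e.g., Perry et al., 2018). Thresholding a residual covariance follows Bickel and Levina (2008) and Fan, Liao and Mincheva (2013).

## 7 Conclusions and discussions

Testing whether latent factors span a series takes much less signal than estimating those factors, or detecting them from the panel. Theorems 1 and 4 give the order of the required signal for every number of factors up to $\sqrt T$.

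The theory assumes i.i.d. periods and $N\gtrsim T$. The bounds $r$ and $\theta$ are inputs, and Theorem 1 shows that some lower bound on the SNR is indispensable. We have not optimized the logarithmic factors, studied the computation of Step 3 for large $r$, or run simulations. Serial dependence and asymptotically exact critical values remain open.

## A Proof of Proposition 1

We use the Hanson–Wright and Bernstein inequalities and the singular value bounds for sub-Gaussian matrices, as given in Vershynin (2018).

Let $y_t=(f_t,Z_t,\varepsilon_{0,t})$, $Y=(y_1,\dots,y_T)$, $J=\mathbb Ey_ty_t^\top$, $\bar w=(w,0,1)$ and
$$D=\gamma^{-1/2}(B,A,0)^\top(B,A,0).$$
Then $G=Y^\top DY/T$, $v=Y^\top\bar w$ and $JD=DJ=D$. Since $\omega(D-\omega)^{-1}=D(D-\omega)^{-1}-I$,
$$h_{\nu^\star}(\zeta)=\mathbb Ev_t^2+\omega\,\bar w^\top(D-\omega)^{-1}J\bar w,\qquad\omega=\omega_0+\zeta.\tag{A.1}$$

Split $D=D_1+D_0$ spectrally, with $D_1$ carrying the $k$ largest eigenvalues. By Weyl's inequality, the nonzero eigenvalues $d_i$ of $D_0$ lie in $[\omega_0,\omega_0+\delta_*]$. Thus $\|D_0\|\le\gamma^{-1/2}$, $\operatorname{tr}D_0^2\le T$ and $z_0:=\operatorname{tr}D_0/T\le\sqrt\gamma$.

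For $\xi\le1/4$ let $\mathcal Z_\xi=\{z:\operatorname{Im}z\ge\xi,\ |z-z_0|\le1/\xi\}$. We write $a\prec b$ or $a=O_\prec(b)$ if $|a|\le\xi^{-C}b$.

Put $Q=(G-z)^{-1}$ and $W=YQY^\top/T$. Let $Y_t,Q_t,W_t$ be the versions with period $t$ deleted, and let $H_t=D-DW_tD$.

### A.1 Some useful lemmas

**Lemma 1.** There are events $\mathcal E_t$, determined by $Y_t$, with $\mathbb P(\mathcal E_t^c)\le Ce^{-cT}$ and the following properties. On $\mathcal E_t$, all but $k+2$ eigenvalues of $G$ lie within $C$ of $z_0$, and for $z\in\mathcal Z_\xi$,
$$\|DY_tQ_t\|\prec\sqrt T,\qquad\|H_t\|\prec1,\qquad\|H_t\|_{\rm F}\prec\sqrt T,\qquad \operatorname{tr}H_t/T-z\prec1 .$$

*Proof.* Put $G_j=Y_t^\top D_jY_t/T$. Let $\mathcal E_t$ be the event that
$$\|G_0-z_0I\|\le C\quad\text{and}\quad\|Y_t^\top a\|^2\ge\tfrac T2\|a\|^2\ \text{ for all }a\in\operatorname{range}D_1.\tag{A.2}$$
The second condition concerns a sample covariance of isotropic sub-Gaussian vectors in dimension $k\le\sqrt T$. For the first, apply Hanson–Wright and a net of the sphere in $\mathbb R^{T-1}$ to the block of $D_0$ that acts on $Z$. Its contribution deviates from its mean by at most $C(\|D_0\|_{\rm F}/\sqrt T+\|D_0\|)\le C$. The rest of $D_0$ has rank at most $2k$ and bounded norm, so it contributes at most $C$. All of this holds with probability $1-Ce^{-cT}$.

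The eigenvalue claim follows from (A.2) by interlacing. Also $\|D_0Y_t\|^2/T\le\|D_0\|\|G_0\|\le C$.

With $V=G_0-z$ we have $\|V\|\prec1$ and
$$G_1Q_t=I-VQ_t,\qquad G_1-G_1Q_tG_1=V-VQ_tV .$$
The second condition in (A.2) turns these identities into
$$\|D_1Y_tQ_t\|\prec\sqrt T,\qquad\|D_1-D_1W_tD_1\|\prec1.\tag{A.3}$$
The bounds on $\|DY_tQ_t\|$ and $\|H_t\|$ follow by expanding $D=D_1+D_0$. The last two bounds hold because $H_t-D_0$ has rank at most $2T$. ∎

Define
$$m(z)=\mathbb E\hat m(z),\qquad\omega_z=-1/m(z),\qquad\Phi(\omega)=z_0+\omega+\frac1T\sum_i\frac{d_i^2}{\omega-d_i}.$$
By the eigenvalue claim in Lemma 1, $1/\operatorname{Im}m\prec1$ on $\mathcal Z_\xi$. Hence $|\omega_z|+1/\operatorname{Im}\omega_z\prec1$.

**Lemma 2.** For $z\in\mathcal Z_\xi$,
$$\mathbb E|\hat m-m|+\mathbb E\big|\bar w^\top W\bar w-\bar w^\top(D-\omega_z)^{-1}J\bar w\big|+|\Phi(\omega_z)-z|\prec T^{-1/2}.$$

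*Proof.* For a fixed vector $b$ of bounded norm, let $g_t(b)=(I-DW_t)b$. On $\mathcal E_t$ we have $\|g_t(b)\|\prec1+\|Y_t^\top b\|/\sqrt T$, and the right side has bounded moments. The Schur complement formula gives
$$Q_{tt}^{-1}=y_t^\top H_ty_t/T-z,\qquad (QY^\top b)_t=Q_{tt}\,y_t^\top g_t(b),$$
$$a^\top(W-W_t)b=T^{-1}Q_{tt}\,(y_t^\top g_t(a))(y_t^\top g_t(b)),\tag{A.4}$$
$$Q_{11}-(Q_t)_{11}=Q_{tt}\,(y_t^\top DY_tQ_te_1/T)^2\qquad(t\ne1).\tag{A.5}$$
Off $\mathcal E_t$ we use only $\|Q\|,\|Q_t\|\le1/\xi$ and the Cauchy–Schwarz inequality. These contributions are $O_\prec(e^{-cT})$.

*Step 1 – Fluctuations.* By Lemma 1, (A.4) and (A.5) have $L^2$ norm $O_\prec(1/T)$. The Efron–Stein inequality gives $\operatorname{Var}(\bar w^\top W\bar w)\prec1/T$.

Treating the $ZZ$, $fZ$ and $ff$ blocks separately, we get on $\mathcal E_1$
$$\mathbb E\big[|y_1^\top H_1y_1-\operatorname{tr}H_1|^2\,\big|\,Y_1\big]\le C(\|H_1\|_{\rm F}^2+k^2\|H_1\|^2)\prec T.\tag{A.6}$$
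Since $\operatorname{Im}H_1\preceq0$, we have $|\operatorname{tr}H_1/T-z|\ge\xi$. So $Q_{11}$ is within $O_\prec(T^{-1/2})$ in $L^2$ of $(\operatorname{tr}H_1/T-z)^{-1}$, which does not involve $y_1$. Together with (A.5), Efron–Stein gives
$$\mathbb E|\hat m-m|^2\le\mathbb E|Q_{11}-m|^2\prec1/T.\tag{A.7}$$

*Step 2 – The mean.* Let $\bar W=\mathbb E[W_1\mathbf 1_{\mathcal E_1}]$ and let $a,b$ be unit vectors. By (A.4), $\mathbb Ea^\top Wb=a^\top\bar Wb+O_\prec(1/T)$. By exchangeability and (A.7),
$$\mathbb Ea^\top Wb=\mathbb E[(a^\top y_1)Q_{11}\,y_1^\top g_1(b)]=m\,a^\top(J-D\bar W)b+O_\prec(T^{-1/2}).$$
Therefore $\|(D-\omega_z)\bar W-J\|\prec T^{-1/2}$, and so
$$\|\bar W-(D-\omega_z)^{-1}J\|\prec T^{-1/2}.\tag{A.8}$$
With Step 1, this bounds the second term in the lemma.

*Step 3 – The equation for $\omega_z$.* Take the expectation of $1=Q_{11}(y_1^\top H_1y_1/T-z)$ over $\mathcal E_1$. By Lemma 1, (A.6) and (A.7), we may replace $Q_{11}$ by $m$ at a cost $O_\prec(T^{-1/2})$. Since $D_0D_1=0$, (A.3) gives $\operatorname{tr}H_1=\operatorname{tr}D_0-\operatorname{tr}(D_0^2W_1)+O_\prec(k)$. Thus
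$$-\omega_z=z_0-z-T^{-1}\operatorname{tr}(D_0^2\bar W)+O_\prec(T^{-1/2}).$$
Now insert (A.8) and use $\operatorname{tr}D_0^2\le T$. ∎

### A.2 Completing the proof

Fix $\zeta=Re^{i\phi}$ and $\omega=\omega_0+\zeta$. Put $\xi=c_1\eta\sin\phi$ with $c_1\le1/4$ a small constant. It suffices to show that
$$\mathbb E|\hat h(\zeta)-h_{\nu^\star}(\zeta)|\prec T^{-1/2},\tag{A.9}$$
because the weight in $\mathsf d$ absorbs every power of $1/\sin\phi$.

We have $|h_{\nu^\star}(\zeta)|\le1/\sin\phi$, since $|\nu^\star|\le1$ by Lemma 3 below. So the projection in Algorithm 1 cannot increase the error, and the error is at most $2/\sin\phi$. We may therefore assume $T^{-1/2}\le\xi^{C_1}$ for a large constant $C_1$.

*Step 1 – A uniform bound.* Let
$$\Xi=\sup_{z\in\mathcal Z_\xi}\Big\{|\hat m-m|+\big|\bar w^\top W\bar w-\bar w^\top(D-\omega_z)^{-1}J\bar w\big|\Big\}.$$
Both differences are analytic in $z$. By the mean value property on discs of radius $\xi/2$, $\Xi$ is at most $C\xi^{-2}$ times the area integral of their moduli over $\mathcal Z_{\xi/2}$. Lemma 2 gives $\mathbb E\Xi\prec T^{-1/2}$.

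Let $\mathcal F=\mathcal E_1\cap\{\Xi\le\xi^{C_1}\}$. Then $\mathbb P(\mathcal F^c)\prec T^{-1/2}$ by Markov's inequality. On $\mathcal F$, the function $\hat\omega=-1/\hat m$ satisfies $|\hat\omega(z)-\omega_z|\prec\Xi$ on $\mathcal Z_\xi$, and this difference is at most $\xi/16$.

*Step 2 – Locating $\hat z$.* Put $S(\omega')=T^{-1}\sum_id_i^2/|\omega'-d_i|^2$, so that $\operatorname{Im}\Phi(\omega')=(1-S(\omega'))\operatorname{Im}\omega'$. Since $|\omega-d_i|\ge1+\eta$, we have $S(\omega)\le(1+\eta)^{-2}$. Hence $z_*:=\Phi(\omega)$ satisfies $\operatorname{Im}z_*\ge2\xi$ and $|z_*-z_0|\le C$. The disc $|z-z_*|\le\xi$ thus lies in $\mathcal Z_\xi$.

On this disc, Lemma 2 gives $\operatorname{Im}\Phi(\omega_z)>0$, so $S(\omega_z)<1$. By Cauchy–Schwarz,
$$\Phi(\omega_z)-\Phi(\omega)=(\omega_z-\omega)(1-\vartheta),\qquad|\vartheta|\le\sqrt{S(\omega)S(\omega_z)}\le(1+\eta)^{-1}.$$
The left side equals $z-z_*+O_\prec(T^{-1/2})$. So $|\omega_z-\omega|$ is at most $\xi/16$ at the center and at least $\xi/4$ on the boundary.

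On $\mathcal F$, the minimum modulus principle now gives a zero of $\hat\omega-\omega$ in the disc. Therefore $\operatorname{Im}\hat z\ge\xi$. Also $|\hat m(\hat z)|=1/|\omega|\ge c$, so the eigenvalue claim in Lemma 1 forces $|\hat z-z_0|\le C$. Thus $\hat z\in\mathcal Z_\xi$.

*Step 3 – Conclusion.* On $\mathcal F$ we have $|\omega_{\hat z}-\omega|=|\omega_{\hat z}-\hat\omega(\hat z)|\prec\Xi$. By (A.1),
$$|\hat h(\zeta)-h_{\nu^\star}(\zeta)|\prec\Xi+\big|T^{-1}\|v\|^2-\mathbb Ev_t^2\big| .$$
Taking expectations, and using the bound $2/\sin\phi$ off $\mathcal F$, proves (A.9). ∎

## B Proofs of the upper bounds in Theorems 1–3

The bounds are trivial when $\delta\ge\theta^2$, so we assume $\delta<\theta^2$ in Lemma 4 and afterwards.

### B.1 Some useful lemmas

**Lemma 3.** We have $\nu^\star\in\mathcal M$ and $0\le\psi-|\nu^\star|\le2\delta/\theta^2$.

*Proof.* We have $\tilde B\tilde B^\top\preceq M\preceq\tilde B\tilde B^\top+\delta_*I$. So $k$ eigenvalues of $M$ are at least $\lambda_*$ and the others lie in $[0,\delta_*]$. Also $|\nu^\star|=w^\top\tilde B^\top M^+\tilde Bw\le\psi$, with equality if $\delta=0$. If $\delta>0$, then
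$$|\nu^\star|-\tfrac12\nu^\star((0,\delta_*])\ge h_{\nu^\star}(-\delta_*)\ge w^\top\tilde B^\top(\tilde B\tilde B^\top+2\delta_*)^{-1}\tilde Bw\ge\psi-2\delta/\theta^2 .$$
Both claims follow. ∎

Put $u_*=\lambda_*/R$ and $\kappa'=\frac2\pi\arctan\sqrt{\min(u_*,1)}$.

**Lemma 4.** Let $\nu,\nu'\in\mathcal M$ and $d=\mathsf d(h_\nu,h_{\nu'})$. For every $L\ge1$, the quantity $\big||\nu|-|\nu'|\big|-8\delta/\theta^2$ is at most each of
$$\text{(a) }\ 3d\Big(1+\frac1{u_*}\Big)^{2r},\qquad\text{(b) }\ \frac1{L^2}+3d\Big[e^2\Big(1+\frac{L^2}{u_*r^2}\Big)\Big]^{2r},\qquad\text{(c) }\ 10\,d^{2\kappa'} .$$

*Proof.* Let $u_1<\dots<u_n$, with $n\le2r$, be the points of $[u_*,1)$ such that $Ru_j$ is an atom of $\nu+\nu'$.

Let $p$ be bounded and analytic on the unit disc, and continuous up to the boundary except possibly at $1$. Suppose that $p(0)=1$ and $|p|\le1$ on $[0,\min(u_*,1))$. Put
$$q(u)=p(u)\exp\{1-(1-u^2)^{-1/2}\}.$$
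The second factor lies in $[0,1]$ for real $u$. At $u=e^{i\phi}$ its modulus is at most $3\exp(-1/(2\sqrt{|\sin\phi|}))$. The residue theorem gives
$$\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\lambda}{\lambda-Re^{i\phi}}\,q(e^{i\phi})\,d\phi=1-q(\lambda/R)\mathbf 1\{\lambda<R\},$$
where the case $\lambda=R$ follows by continuity. Integrating against $\nu-\nu'$ yields
$$\big||\nu|-|\nu'|\big|\le3d\,\|p\|_\infty+2\max_j|p(u_j)|+8\delta/\theta^2.\tag{B.1}$$
If $u_*\ge1$, take $p=1$. Otherwise choose $p$ as follows.

(a) Take $p(u)=\prod_j(1-u/u_j)$.

(b) Put $b_i=u_*(1+i^2/L^2)$. Let $j$ be the largest index with $u_j\le b_j$, or $j=0$ if there is none. Let $p_j$ be the Chebyshev polynomial of degree $j$ for the interval $[u_*,b_j]$, scaled so that $p_j(0)=1$. Take
$$p(u)=p_j(u)\prod_{i>j}(1-u/u_i).$$
Then $p(u_i)=0$ for $i>j$. For $i\le j$, the inequality $\mathsf T_j(1+x)\ge1+j^2x$ gives $|p(u_i)|\le1/(2L^2)$.

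All zeros of $p$ are real and at least $u_*$, so $0\le p\le1$ on $[0,u_*]$. The $i$th zero of $p_j$ is
$$u_*+(b_j-u_*)\sin^2\frac{(2i-1)\pi}{4j}\ge\frac{u_*i^2}{4L^2},$$
and $u_i>b_i$ obeys the same bound for $i>j$. Hence
$$\|p\|_\infty\le\prod_{i=1}^{2r}\Big(1+\frac{4L^2}{u_*i^2}\Big)\le\frac{(4r^2+4L^2/u_*)^{2r}}{((2r)!)^2}\le\Big[e^2\Big(1+\frac{L^2}{u_*r^2}\Big)\Big]^{2r}.$$

(c) Put $a=\pi\kappa'$, so that $\cos a=(1-u_*)/(1+u_*)$. The map
$$u(s)=\frac{\cosh s-\cos a}{\cosh s+\cos a}\tag{B.2}$$
sends the strip $|\operatorname{Im}s|<\pi/2$ onto the unit disc and identifies $s$ with $-s$. It sends $\mathbb R$ onto $[u_*,1)$ and $i[0,a]$ onto $[0,u_*]$, with $u(ia)=0$.

Define $p(u(s))=\cos(Ks)/\cosh(Ka)$. This is analytic in $u$ because the cosine is even. It satisfies $|p|\le1$ on $[0,u_*]$, $|p|\le2e^{-Ka}$ on $[u_*,1)$, and $\|p\|_\infty\le2e^{K\pi/2-Ka}$. For $0<d<1$, choose $e^{K\pi/2}=1/d$ in (B.1). For $d=0$ let $K\to\infty$. For $d\ge1$ the claim is trivial. ∎

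### B.2 The upper bounds

Apply Lemma 4 to $\hat\nu$ and $\nu^\star$. By Proposition 1, $\mathbb Ed\le2\tau_\eta+1/T$. By Lemma 3, replacing $|\nu^\star|$ by $\psi$ costs at most $2\delta/\theta^2$. Note that $R\le C$.

*Theorem 2.* Use (a) with $\eta=1$.

*Theorem 1.* Under (3.1), $\delta/\theta^2\to0$ and $M_T:=u_*\bar r^2T^{1/(4\bar r)}\to\infty$. If $r\le(\log T)/16$, use (b) with $L=M_T^{1/4}$. The expectation of its second term is at most
$$C\big(e^2T^{-1/(4r)}+e^2M_T^{-1/2}\big)^{2r}\le C(2e^2)^{2r}T^{-1/2}+C(2e^2M_T^{-1/2})^{2r}\to0 .$$
If $r>(\log T)/16$, then $u_*\log^2T\to\infty$, so $\kappa'\log T\to\infty$. Bound (c) and Jensen's inequality give a contribution $CT^{-\kappa'}\to0$.

*Theorem 3.* With $\eta=1/\log T$ we have $\mathbb Ed\le T_1^{-1/2}$, where $T_1=T/\log^CT$. So (c) contributes at most $10\,T_1^{-\kappa'}$. If $\lambda_*\ge R$, then $\kappa'=\kappa$.

Otherwise, concavity gives $\kappa'\ge\kappa/R$. Put $x=\kappa\log T_1$, so that $T_1^{-\kappa'}\le e^{-x/R}$. If $x\delta_*\le1$, then $x/R\ge x(1-\eta-\delta_*)\ge x-2$. If $x\delta_*>1$, then $e^{-x/R}\le R\delta_*\le R^2\delta/\theta^2$. Either case gives the stated bound.

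*Corollary 2.* Coverage follows from Proposition 1, Lemma 3 and Markov's inequality. The length bounds follow from the same calculations with $d\le2\tau$. ∎

## C Proofs of the lower bounds in Theorems 1–3

We use Le Cam's method. Suppose that two priors each give mass $1-o(1)$ to the class, fix values of $\psi$ that differ by $\Delta$, and induce laws within total variation distance $1/4+o(1)$. Then the minimax risk is at least $\Delta/4$, and the two errors of every test between them sum to at least $1/2$.

### C.1 Two elementary bounds

Take one Gaussian factor with $B$ proportional to the vector of ones, $\Sigma_\varepsilon=I$ and $\varepsilon_{0,t}\sim N(0,1/2)$. The values $w=1/2$ and $w=1/2+cT^{-1/2}$ cannot be distinguished even if the factor is observed. Hence
$$\mathcal R\ge cT^{-1/2}.\tag{C.1}$$

For a unit vector $b$, consider the two Gaussian models with $\operatorname{Var}(v_t)=1$ and
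$$(B,\Sigma_\varepsilon,w)=(\theta b,\ I,\ 1)\quad\text{or}\quad\Big(\sqrt{\theta^2+\delta/2}\;b,\ \ I-\tfrac\delta2bb^\top,\ \ \frac{\theta}{\sqrt{\theta^2+\delta/2}}\Big).$$
They give the same law of $(X,v)$, and the first satisfies $H_0$. Hence
$$\mathcal R\ge c\min(1,\delta/\theta^2).\tag{C.2}$$

### C.2 The law of the series given a subcritical panel

Fix $\varrho\le1-1/\log T$ and strengths $\lambda_1,\dots,\lambda_k\in(0,\varrho]$ with $k\le\sqrt T$. Set $\lambda_0=0$, and let $\mu=\sum_{j=0}^kw_j^2[\lambda_j]$ be a probability measure.

Let $F_0,\dots,F_k\in\mathbb R^T$ and $E\in\mathbb R^{N\times T}$ be standard Gaussian. Let the columns of $B$ be $B_j\sim N(0,\lambda_j(NT)^{-1/2}I_N)$. All of these are independent. With $F=(F_1,\dots,F_k)$, let $\mathbb P_\mu$ be the law of
$$X=BF^\top+E,\qquad v=\sum_{j=0}^kw_jF_j .$$
Here $\psi=1-w_0^2$. If $\min_{j\ge1}\lambda_j\ge(1+1/\log T)\lambda_*$, then the model lies in $\mathcal P(k,\theta,0)$ with probability $1-o(1)$.

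Define
$$g_\lambda(x)=\frac{1+\lambda/\sqrt\gamma}{1-\lambda(x-\sqrt\gamma-1/\sqrt\gamma)+\lambda^2},\qquad g_\mu=\int g_\lambda\,d\mu(\lambda).$$
Let $\mathcal I=\{x:|x-\sqrt\gamma-1/\sqrt\gamma|\le2+CT^{-1/4}\}$, with the point $0$ added if $\gamma<1$. Note that $g_\lambda(0)=1/(1+\sqrt\gamma\lambda)$. For $x\in\mathcal I$, the function $\lambda\mapsto g_\lambda(x)$ is analytic on $|\lambda|\le1-1/(2\log T)$. On that disc,
$$|g_\lambda(x)|\le C(1-|\lambda|)^{-2},\qquad\text{and}\qquad g_\lambda(x)\ge1/5\ \text{ for real }\lambda\ge0.\tag{C.3}$$

**Lemma 5.** The event $\mathcal X$ that the spectrum of $G$ lies in $\mathcal I$ has probability $1-o(1)$.

*Proof.* Given $F$, the matrix $X$ has the law of $E\Gamma^{1/2}$, where $\Gamma=I+(NT)^{-1/2}\sum_j\lambda_jF_jF_j^\top$. With probability $1-o(1)$ we have $\varrho\|F\|^2\le T$. Then $I\preceq\Gamma\preceq I+\gamma^{-1/2}P_F$, where $P_F$ projects onto the columns of $F$.

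The nonzero singular values of $E\Gamma^{1/2}$ dominate those of $E$. The latter exceed $|\sqrt N-\sqrt T|-x$ with probability at least $1-e^{-x^2/2}$ (Davidson and Szarek, 2001). Taking $x=T^{1/4}$ gives the lower edge.

For the upper edge, let $\alpha\in\mathbb R^T$ and $\beta\in\mathbb R^N$ be standard Gaussian. For unit vectors $b,b'$ and any $a,a'$, expanding the squares shows that
$$\|ba^\top-b'a'^\top\|_{\rm F}^2\le\|a-a'\|^2+\big\|\,\|a\|b-\|a'\|b'\big\|^2 .$$
The Sudakov–Fernique inequality therefore gives
$$\mathbb E\|E\Gamma^{1/2}\|\le\mathbb E\max_{\|a\|=1}\big\{\alpha^\top\Gamma^{1/2}a+\|\beta\|\,\|\Gamma^{1/2}a\|\big\}.$$
With $s=\|P_Fa\|^2$, the expression in braces is at most
$$\|\alpha\|(1-s/2)+C\|P_F\alpha\|+\|\beta\|\big(1+s/(2\sqrt\gamma)\big).$$
Replacing $\|\alpha\|$ and $\|\beta\|$ by $\sqrt T$ and $\sqrt N$ costs $O(1)$ in expectation and cancels the terms in $s$. So $\mathbb E\|E\Gamma^{1/2}\|\le\sqrt N+\sqrt T+C\sqrt k$. Gaussian concentration completes the proof. ∎

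**Lemma 6.** We have
$$\mathbb E\Big[\mathbf 1_{\mathcal X}\,\mathrm{KL}\big(\operatorname{Law}(v\mid X)\,\big\|\,N(0,g_\mu(G))\big)\Big]\le\frac{C\,k\varrho}{(1-\varrho)^4}\int\lambda\,d\mu .$$

*Proof. Step 1 – The conditional score.* Put $\ell_j=\sqrt\gamma\lambda_j$. Given $X$, the density of $(B,F,F_0)$ is proportional to $e^{-\mathcal H}$, where
$$2\mathcal H=\sum_{j\ge1}N\|B_j\|^2/\ell_j+\sum_{j\ge0}\|F_j\|^2+\|X-BF^\top\|_{\rm F}^2 .$$
Let $\Delta_B=B^\top B-\operatorname{diag}(\ell_j)$, $\Delta_F=F^\top F-TI$ and $\varsigma_j=(N/\ell_j+T)^{-1}$. For $j\ge1$,
$$\nabla_{F_j}\mathcal H=(1+\ell_j)F_j-X^\top B_j+F\Delta_Be_j,\qquad\nabla_{B_j}\mathcal H=B_j/\varsigma_j-XF_j+B\Delta_Fe_j .$$
On $\mathcal X$ we have $(1+\ell_j)I-\varsigma_jX^\top X=g_{\lambda_j}(G)^{-1}$. Hence
$$\nabla_{F_j}\mathcal H+\varsigma_jX^\top\nabla_{B_j}\mathcal H=g_{\lambda_j}(G)^{-1}F_j+\rho_j,\qquad\rho_j:=F\Delta_Be_j+\varsigma_jX^\top B\Delta_Fe_j .$$

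Let $\mathsf s(v)$ be minus the gradient of the log density of $v$ given $X$. Integration by parts against functions of $v$ gives
$$\mathbb E[\nabla_{F_j}\mathcal H\mid X,v]=w_j\mathsf s(v),\qquad\mathbb E[\nabla_{B_j}\mathcal H\mid X,v]=0 .$$
Thus $\mathbb E[g_{\lambda_j}(G)^{-1}F_j+\rho_j\mid X,v]=w_j\mathsf s(v)$. This also holds for $j=0$, with $\rho_0=0$. Multiplying by $w_jg_{\lambda_j}(G)$ and summing gives
$$g_\mu(G)\,\mathsf s(v)-v=\mathbb E\Big[\sum_jw_jg_{\lambda_j}(G)\rho_j\,\Big|\,X,v\Big].$$

*Step 2 – From the score to the divergence.* The Gaussian logarithmic Sobolev inequality (Gross, 1975) states that, for a law with negative score $\mathsf s$, the divergence from $N(0,\Gamma)$ is at most $\frac12\mathbb E\|\Gamma^{-1/2}(\Gamma\mathsf s(v)-v)\|^2$. By (C.3) and Jensen's inequality, the quantity in the lemma is at most
$$C\,\mathbb E\,\mathbf 1_{\mathcal X}\Big\|\sum_jw_jg_{\lambda_j}(G)\rho_j\Big\|^2 .$$
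Changing the sign of $(B_j,F_j)$ preserves the joint law, $X$, and every $\rho_i$ with $i\ne j$. It changes the sign of $\rho_j$. So the cross terms vanish, and the display is at most $C(1-\varrho)^{-4}\sum_jw_j^2\,\mathbb E\|\rho_j\|^2$.

*Step 3 – The remainders.* These expectations are unconditional, so $B,F,E$ are independent. Direct calculation gives
$$\mathbb E\|F\Delta_Be_j\|^2\le2\lambda_j\sum_i\lambda_i,\qquad\mathbb E\|B\Delta_Fe_j\|^2\le2T\sum_i\ell_i .$$
Write $X^\top B=FB^\top B+E^\top B$. The matrix $E^\top$ multiplies the last second moment by $T$. The matrix $FB^\top$ multiplies it by at most $CT\sqrt\gamma$, by Cauchy–Schwarz, the bound $\mathbb E\|F\|^4\|B\|^4\le CT^2\gamma$, and the equivalence of moments of Gaussian polynomials. Since $\varsigma_j\le\ell_j/N$, we obtain
$$\mathbb E\|\rho_j\|^2\le C\lambda_j\sum_i\lambda_i\le C\lambda_jk\varrho.\qquad∎$$

**Lemma 7.** For two lists $(\lambda_j)$ and $(\lambda_j')$ of $k$ strengths in $(0,1/8]$, the laws of $X$ are within total variation distance $C\sum_j|\lambda_j-\lambda_j'|+o(1)$.

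*Proof.* Change one strength at a time and reveal the other factors. It suffices to treat $X=\sqrt\lambda(NT)^{-1/4}ab^\top+E$ with $a,b$ standard Gaussian. Conditioning on $\|a\|^2\le2N$ and $\|b\|^2\le2T$ costs $Ce^{-cT}$ per factor.

Let $\mathsf L_\lambda$ be the likelihood ratio with respect to pure noise, whose expectation is denoted $\mathbb E_0$. Then $\mathbb E_0\mathsf L_\lambda\mathsf L_{\lambda'}=\mathbb E\exp(\sqrt{\lambda\lambda'}\,S)$, where $S=\langle a,a'\rangle\langle b,b'\rangle/\sqrt{NT}$ for independent copies $a',b'$.

The variable $S$ is symmetric. By rotation invariance, $\mathbb ES^{2n}\le16^n((2n-1)!!)^2\le16^n(2n)!$. Therefore
$$\mathbb E_0(\mathsf L_\lambda-\mathsf L_{\lambda'})^2\le\sum_{n\ge1}16^n(\lambda^n-\lambda'^n)^2\le C(\lambda-\lambda')^2.\qquad∎$$

On $\mathcal X$, (C.3) bounds the divergence between $N(0,g_\mu(G))$ and $N(0,g_{\mu'}(G))$ by $CT\sup_{\mathcal I}|g_\mu-g_{\mu'}|^2$. Lemmas 5 and 6 and Pinsker's inequality now give
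$$\mathrm{TV}(\mathbb P_\mu,\mathbb P_{\mu'})\le\mathrm{TV}_X+\frac{C}{(1-\varrho)^2}\Big(k\varrho\int\lambda\,d(\mu+\mu')\Big)^{1/2}+C\sqrt T\sup_{\mathcal I}|g_\mu-g_{\mu'}|+o(1),\tag{C.4}$$
where $\mathrm{TV}_X$ is the distance between the two laws of $X$.

### C.3 The lower bounds in Theorems 1 and 2

Suppose $2\lambda_*<\varrho\le1/8$. Let $\lambda_1<\dots<\lambda_{2r}$ be the extreme points, including the endpoints, of the Chebyshev polynomial of degree $2r-1$ for $[2\lambda_*,\varrho]$. Let $l_j$ be the value at zero of the $j$th Lagrange polynomial for these nodes. Then $l_j$ has sign $(-1)^{j-1}$, and
$$\sum_jl_j=1,\qquad\sum_j|l_j|=\mathsf T_{2r-1}\Big(\frac{\varrho+2\lambda_*}{\varrho-2\lambda_*}\Big).$$
Put $\Delta=2/(1+\sum_j|l_j|)$ and define the probability measures
$$\mu=\Delta\sum_{j\text{ odd}}l_j[\lambda_j],\qquad\mu'=\Delta[0]+\Delta\sum_{j\text{ even}}|l_j|[\lambda_j].$$
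Each model uses only its own $r$ nodes. The first satisfies $H_0$, and the second has $\psi=1-\Delta$. We bound the three terms of (C.4).

- The nodes interlace, so Lemma 7 gives $\mathrm{TV}_X\le C\varrho+o(1)$.
- The barycentric weights $1/\prod_{i\ne j}|\lambda_j-\lambda_i|$ are equal at the interior nodes and half as large at the endpoints. So $|l_j|\lambda_j\le2l_1\lambda_1$. Since $\Delta l_1\le1$, we get $\int\lambda\,d(\mu+\mu')\le8r\lambda_*$.
- Hermite's formula for the interpolation error and (C.3) give, for $x\in\mathcal I$,
$$|g_{\mu'}(x)-g_\mu(x)|=\Delta\,\Big|\frac1{2\pi i}\oint_{|\lambda|=1/2}\frac{g_\lambda(x)}{\lambda}\prod_j\frac{\lambda_j}{\lambda_j-\lambda}\,d\lambda\Big|\le C\Delta(3\varrho)^{2r}.$$

Hence
$$\mathrm{TV}(\mathbb P_\mu,\mathbb P_{\mu'})\le C\big\{\varrho+r\sqrt{\lambda_*\varrho}+\sqrt T\,\Delta(3\varrho)^{2r}\big\}+o(1).\tag{C.5}$$

*Theorem 2.* If $\lambda_*$ exceeds a small constant depending on $r$, use (C.1). Otherwise let $\varrho$ range over $(2\lambda_*,4\lambda_*]$. Then $\Delta$ takes every value in $(0,2/(1+\mathsf T_{2r-1}(3))]$. Choose $\Delta=c_r\min(1,T^{-1/2}\lambda_*^{-2r})$ with $c_r$ small, so that (C.5) is at most $1/4+o(1)$. Combining this with (C.2) proves the lower bound.

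*Theorem 1.* If (3.1) fails, then for some constant $C_2$ and along a subsequence, either $\theta^2\le C_2\delta$ or $\lambda_*\le C_2T^{-1/(4\bar r)}/\bar r^2$. The first case is covered by (C.2).

In the second case, monotonicity of the classes lets us take $r=\bar r$ and $\lambda_*=C_2T^{-1/(4r)}/r^2$. If $r$ is constant along a further subsequence, the proof of Theorem 2 gives $\Delta$ bounded away from zero.

If $r\to\infty$, take $\varrho=c_2T^{-1/(4r)}$. Then (C.5) is at most $C\{c_2+\sqrt{C_2c_2}+(3c_2)^{2r}\}+o(1)$, which is below $1/4$ for small $c_2$. Since $\mathsf T_n(1+x)\le e^{n\sqrt{2x}}$ and $\lambda_*/\varrho=C_2/(c_2r^2)$, the gap $\Delta$ is again bounded away from zero.

In each pair used for Theorem 1, one model satisfies $H_0$. This also proves the negative part of Corollary 1. The positive part follows from the consistency of $\hat\psi$ and of $T^{-1}\|v\|^2$. ∎

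### C.4 The lower bound in Theorem 3

Put $\eta=1/\log T$. If $T^{-\kappa}\le T^{-1/2}\log^2T$, then (C.1) suffices. Assume the opposite, which implies $\lambda_*\le1-4\eta$. By monotonicity we may also assume $\lambda_*\ge\eta^2$, since $T^{-\kappa}\asymp1$ at that value. Set
$$\varrho=1-\eta,\qquad u_0=(1+\eta)\lambda_*/\varrho,\qquad a=2\arctan\sqrt{u_0},\qquad K=\pi^{-1}\log T .$$
Then $Ka\ge c$, $\cos a\ge\eta$ and $e^{-Ka}\asymp T^{-\kappa}$.

*Step 1 – A nearly invisible signed measure.* Let $u(s)$ be as in (B.2), and put $P(s)=\sin a/(\cosh s-\cos a)$. For $\varphi$ analytic near the closed unit disc, apply the residue theorem to
$$\frac{\varphi(u(s))P(s)}{\sin(Ks)}$$
on the strip $|\operatorname{Im}s|\le\pi/2$. The poles are $\pm ia$ and $s_j=j\pi/K$ for $j\in\mathbb Z$. On the boundary lines, $|\sin Ks|\ge\sinh(K\pi/2)\ge c\sqrt T$ and $\int|P|\le C/\cos a$.

Therefore the signed measure
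$$\sigma=\frac2{\sinh Ka}[0]-\sum_{j\in\mathbb Z}\frac{(-1)^jP(s_j)}K\,[u(s_j)]$$
satisfies
$$\Big|\int\varphi\,d\sigma\Big|\le C\eta^{-1}T^{-1/2}\sup_{|u|\le1}|\varphi(u)|.\tag{C.6}$$
Its total variation is at most $C$, because $P(0)\le2/a$, $P$ decreases on $[0,\infty)$, and $\int_{\mathbb R}P=2(\pi-a)$.

*Step 2 – Reduction to few atoms.* Let $n=\lceil4\log^2T\rceil$. By Carathéodory's theorem, the positive and negative parts of $\sigma$ on $[u_0,1]$ can be replaced by measures $\sigma_\pm$ on $[u_0,1]$ that have at most $n$ atoms each and the same moments of order below $n$.

For $x\in\mathcal I$, the function $\varphi(u)=g_{\varrho u}(x)$ is bounded by $C\eta^{-2}$ on $|u|\le1+\eta/2$. So the replacement changes its integral by at most $C\eta^{-3}(1+\eta/2)^{-n}\le1/T$.

*Step 3 – The two priors.* Let $\mu_\pm$ be the image of $\eta^7\sigma_\pm$ under $u\mapsto\varrho u$, completed to a probability measure by an atom at zero. In both models use the same list of strengths, namely all the positive atoms of $\mu_++\mu_-$. This list has at most $2n\le r$ entries, each at least $(1+\eta)\lambda_*$, and $\mathrm{TV}_X=0$.

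Applying (C.6) to $\varphi-\varphi(0)$ gives $\sup_{\mathcal I}|g_{\mu_+}-g_{\mu_-}|\le C\eta^4T^{-1/2}$. The second term of (C.4) is $O(\eta^{1/2})$. Hence $\mathrm{TV}(\mathbb P_{\mu_+},\mathbb P_{\mu_-})\to0$.

Applying (C.6) to $\varphi=1$ shows that the two values of $\psi$ differ by at least
$$\eta^7\Big(\frac2{\sinh Ka}-C\eta^{-1}T^{-1/2}\Big)\ge c\,\eta^7T^{-\kappa}.$$
Together with (C.2), this proves the lower bound. ∎

## D Proof of Theorem 4

*Step 1 – Lower bounds.* The priors in Sections C.3 and C.4 have $\Sigma_\varepsilon=I$ and a uniformly distributed loading space of dimension $k\le10\log^2T$. With probability $1-o(1)$, its projection has diagonal entries at most $C(k+\log N)/N\le\ell/N$. These priors, and the pair in (C.1), therefore apply to $\mathcal S(r,\theta)$.

*Step 2 – A pilot estimator.* In this step, $X$ denotes only the first $T_0=\lceil T/\log T\rceil$ periods. Put
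$$S=XX^\top/T_0,\qquad\Lambda=N/\sqrt T,\qquad\tilde\Sigma=\Lambda S(S+\Lambda)^{-1}.$$
We claim that, with probability $1-O(1/T)$,
$$\max_{i,j}|(\tilde\Sigma-\Sigma_\varepsilon)_{ij}|\le C\ell/\sqrt T.\tag{D.1}$$

Let $U$ be an orthonormal basis for the columns of $B$, and let $\Pi=UU^\top$. The matrix $\bar E=(I-\Pi)X$ contains only noise. Denote its rows by $\bar E_i$. Put $\Gamma=X^\top X/T_0$ and $\mathcal K=\Gamma(\Gamma+\Lambda)^{-1}$, so that $\tilde\Sigma=X(I-\mathcal K)X^\top/T_0$.

We have $\Gamma\preceq X^\top\Pi X/T_0+(CN/T_0)I$. Since $x/(x+\Lambda)$ is operator monotone,
$$\mathcal K\preceq P_V+CT^{-1/2}(\log T)\,I,$$
where $P_V$ projects onto the row space of $U^\top X$.

Let $\alpha_t=\operatorname{Cov}(U^\top x_t)^{-1/2}U^\top x_t$. This is an isotropic sub-Gaussian vector of dimension $k=\operatorname{tr}\Pi\le\ell$, so its sample covariance is at least $I/2$. Sparsity and the bound on the diagonal of $\Pi$ give
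$$\|\mathbb E\alpha_t\bar E_{it}\|\le C\|U^\top\Sigma_\varepsilon(I-\Pi)e_i\|\le C\ell/\sqrt N .$$
By Bernstein's inequality,
$$\|P_V\bar E_i^\top\|^2/T_0\le2\Big\|T_0^{-1}\sum_t\alpha_t\bar E_{it}\Big\|^2\le C\ell^2/T_0 .$$
Hence $\iota:=\max_i\bar E_i\mathcal K\bar E_i^\top/T_0\le CT^{-1/2}\log T$.

We now bound the blocks of $\tilde\Sigma$.

- The entries of $\Pi\tilde\Sigma\Pi$ are at most $\Lambda\ell/N=\ell/\sqrt T$ in absolute value.
- Since $(I-\mathcal K)\Gamma(I-\mathcal K)\preceq\Lambda\mathcal K$, we have $\|\tilde\Sigma(I-\Pi)e_i\|^2\le\Lambda\iota$. So the entries of $\Pi\tilde\Sigma(I-\Pi)$ are at most $(\Lambda\iota\ell/N)^{1/2}\le C\ell/\sqrt T$ in absolute value.
- The $(i,j)$ entry of $(I-\Pi)\tilde\Sigma(I-\Pi)$ is within $\iota$ of $\bar E_i\bar E_j^\top/T_0$. By Bernstein's inequality, the latter is within $C\sqrt{\log N/T_0}+C\sqrt{\ell/N}$ of $(\Sigma_\varepsilon)_{ij}$.

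This proves (D.1).

*Step 3 – Whitening.* Form $\hat\Sigma$ by setting to zero the entries of $\tilde\Sigma$ whose absolute value is below $\ell^2/\sqrt T$. On the event (D.1),
$$\|\hat\Sigma-\Sigma_\varepsilon\|\le\delta_0:=2\ell^3/\sqrt T .$$
Multiply the remaining $x_t$ by $(\hat\Sigma+\delta_0I)^{-1/2}$. If this matrix is not defined, output zero. Conditionally on a pilot sample satisfying (D.1), the transformed model lies in $\mathcal P(\min(r,\lfloor\ell\rfloor),\theta\sqrt{1-\delta},\delta)$ with $\delta=\ell^4/\sqrt T$.

Now apply Theorems 1–3. Dropping $T_0$ periods and shrinking $\theta$ change $\lambda_*$ by a factor $1-O(1/\log T)$, which affects the bounds only through constants. The remaining term is
$$\delta/\theta^2\le C\ell^4T^{-1/2}/\lambda_* .$$
It tends to zero under (3.2). For fixed $r$ it is at most $C\ell^4T^{-1/2}(1+\theta_c/\theta)^{4r}$. In Theorem 3 it is at most $T^{-\kappa}\log^CT$ when $\lambda_*\ge\log^{-2}T$, and for smaller $\lambda_*$ the upper bound is trivial. The failure of (D.1) adds $O(1/T)$ to the risk. ∎
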